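# Actionable Codes at Their Limits: Band Cells Beat Grid Cells under the Euclidean Loss and at Low Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Dorrell, Latham, Behrens and Whittington (2023) argued, from heuristics and simulations, that the best non-negative, linearly updatable code for 2D position consists of modules of hexagonal grid cells. We bound the global optimum of their problem in two regimes, and find that striped "band cells" do better in both.

The first regime is their Euclidean loss on a torus. For every number of neurons $N\ge3$, every optimal code consists of parallel bands. The loss is determined by the squared norm of the mean activity. As $N\to\infty$, no choice of frequencies brings this below 2.754, and an explicit band code reaches 2.915. A module whose frequencies fill a disc in a fixed lattice needs at least 5.96.

The second regime is their full loss on the plane, with the noise scale $\sigma$ below a very small threshold that is independent of $N$. For $N\ge5$ and $D=\lfloor (N-1)/2\rfloor$, the optimal loss is $\sigma^{(2+o(1))D}$ as $\sigma\to0$, uniformly in $N$, and plane waves attain it. Every hexagonal code has loss at least $\sigma^{(4/3+o(1))D}$. In this regime, adding neurons widens the gap exponentially. We do not settle intermediate noise levels, including those originally simulated.

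## 1 Introduction

A normative theory explains a neural code by showing that nothing else does the job better. Simulations find good codes, but only a lower bound can show how much room remains.

Here we give such bounds for the theory of **actionable representations** (Dorrell et al., 2023). In that theory, every movement must update the neural activity through a matrix. This leaves $N$ neurons with fewer than $N/2$ spatial frequencies to share. The argument for grid cells then has three steps. Non-negative firing favours a lattice of frequencies, a preferred frequency range makes the lattice hexagonal, and noise splits the population into modules.

The authors leave two questions open. Their Appendix G identifies the choice of frequencies as the obstacle to proving optimality, even for their simplest loss. Their Appendix B.4 reports that modules become less hexagonal as the noise falls, and asks whether more neurons would be enough to repair this.

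We address both questions. In sum, we 1) prove that, on a torus, the simplest loss is minimised only by **band cells**, whose firing varies in one direction; 2) determine the smallest possible offset under that loss to within 6% for large $N$, over all frequency sets; 3) find the exact low-noise exponent of the full loss; and 4) show that hexagonal codes achieve at most two thirds of that exponent, however many neurons they have.

### 1.1 Related Work

**Normative theory:** Dorrell & Whittington (2026) review the case that path integration, efficient coding and biological constraints together produce grid modules. Convex methods solve related problems when neurons are plentiful (Sengupta et al., 2018; Dorrell et al., 2026), but they do not treat a frequency budget. Mathis et al. (2015) and Wei et al. (2015) show that hexagons are best among 2D lattices under other objectives.

**Bands:** Band-like cells were reported by Krupic et al. (2012). Chu et al. (2026) find in simulation that band attractors path-integrate with fewer neurons than grid attractors. That is the closest conclusion to ours. It compares particular circuits, whereas our bounds cover every actionable code. Precision exponential in the number of modules is well known (Sreenivasan & Fiete, 2011; Mathis et al., 2012). Our low-noise construction is a random version of the flat-torus codes of Vaishampayan & Costa (2003).

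**Non-negative polynomials:** The simplest loss leads to maximising $\int f^2/(\int f)^2$ over non-negative trigonometric polynomials. For the frequencies $1,\dots,D$ this problem is classical (Holland, 1973). The maximum grows like $0.6869\ldots D$, with the constant of Garsia et al. (1969). For $D$ arbitrary frequencies, the best earlier bound we know is $D+1$, which follows from the packing method of Kolountzakis & Révész (2006). We lower it to $0.726D+O(\sqrt D)$.

**Tools:** We use the Schur–Levinson recursion (see Simon, 2005). Fournier (1979) used Schur's algorithm to prescribe sparse Fourier coefficients, and McGehee et al. (1981) proved a coefficient inequality that, like ours, depends only on the order of the frequencies. Our low-noise bound uses the standard rank argument for perturbed identity matrices (Alon, 2009).

## 2 Actionable Codes: Two Objectives

We take the problem from Dorrell et al. (2023). Throughout, $D=\lfloor (N-1)/2\rfloor$.

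**Actionable:** A code $g(x)\in\mathbb R^N$ is actionable if $g(x+u)=T(u)g(x)$ for some matrices $T(u)$. The optimisation runs over codes of the form
$$g(x)=a_0+\sum_{d=1}^{D}\big[a_d\sin(k_d\cdot x)+b_d\cos(k_d\cdot x)\big].\tag{1}$$
Frequencies are non-zero and are counted up to sign. Our lower bounds hold for all codes of this form. In our constructions the tuning curves span a translation-invariant space, so the matrices $T(u)$ exist.

**Biological:** Each neuron satisfies $g_n\ge0$ everywhere and $\int g_n^2\,p=1$, where $p$ is the probability density of the animal's position. From now on, "code" includes these constraints.

**Functional:** On the plane, the frequencies are real, $p(x)=e^{-\|x\|^2/2L^2}/(2\pi L^2)$, and the *full loss* is
$$\mathcal L=\iint e^{-\|g(x)-g(x')\|^2/2\sigma^2}\,\chi(x,x')\,p(x)p(x')\,dx\,dx',\qquad \chi=1-e^{-\|x-x'\|^2/2l^2}.\tag{2}$$
On the torus $\mathbb T^2$, the frequencies are integer vectors, $p$ is uniform, and integrals denote averages. The *Euclidean loss* is
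$$\mathcal L_0=-\iint\|g(x)-g(x')\|^2\,dx\,dx'=-2N+2\|a_0\|^2.\tag{3}$$
Minimising $\mathcal L_0$ therefore means minimising the **offset** $\|a_0\|^2$, the power spent on keeping firing rates non-negative.

## 3 Optimal Representations

This section states the results and explains why they hold. Full proofs are in the appendices.

### 3.1 Under the Euclidean Loss, Non-negativity Leads to Bands

For a non-zero tuning curve $f\ge0$, put $Q(f)=\int f^2/(\int f)^2$. The offset of a code is $\sum_n 1/Q(g_n)$. Let $Q_D$ be the supremum of $Q(f)$ over non-negative trigonometric polynomials with at most $D$ frequencies, on tori of any dimension.

**Theorem 1.** *Let $N\ge3$. The smallest offset of a code on $\mathbb T^2$ is $N/Q_D$, and an actionable code attains it. Any code with two non-parallel frequencies has offset at least $N/Q_{D-1}$, which is strictly larger. Hence every minimiser of $\mathcal L_0$ has the form $g(x)=G(k\cdot x)$ for a single vector $k$.*

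The idea is to slice a 2D pattern into parallel lines. In a suitable direction, all slices have the same mean and two frequencies merge into one. Some slice is then at least as good as the whole pattern, and it has a frequency to spare.

For example, the hexagonal cell $3+2\cos x_1+2\cos x_2+2\cos(x_1+x_2)$, written in lattice coordinates, has $Q=5/3$. Its slice along $x_1=x_2=\theta$ is $3+4\cos\theta+2\cos2\theta$. This has $Q=19/9$ and uses only two frequencies. Appendix A shows that a suitable direction always exists.

### 3.2 Harmonic Bands Come Within 6% of the Smallest Offset

Theorem 1 leaves open whether an irregular set of parallel frequencies could far outperform the harmonics $k,2k,\dots,Dk$. It cannot. Let $c=0.36298\ldots$ be the unique solution in $(0,1)$ of
$$\sqrt c\,\arctan(1/\sqrt c)+\operatorname{artanh}c=1.\tag{4}$$

**Theorem 2.** *For every $D$,*
$$Q_D\le 2cD+2\sqrt{2D+1}+1.\tag{5}$$
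*As $N\to\infty$, the following hold on $\mathbb T^2$.*

*(a) Every code has offset at least $1/c-o(1)$, where $1/c>2.754$.*

*(b) An explicit actionable code with frequencies $k,2k,\dots,Dk$ has offset at most $2.915+o(1)$.*

*(c) Identify $\mathbb Z^2$ with any fixed planar lattice, such as the hexagonal one. Suppose the frequencies lie in a disc about the origin that contains at most $N$ lattice points. Then the offset is at least $\pi/(4c^2)-o(1)$, where $\pi/(4c^2)>5.96$.*

The main ingredient is an inequality valid for arbitrary frequencies. If $f=1+2\operatorname{Re}\sum_j z_je^{in_j\theta}$ is non-negative, with integers $0<n_1<\dots<n_D$, then
$$\sum_{j=1}^D\frac{|z_j|^2}{1+2\sum_{i>j}|z_i|}\le1.\tag{6}$$
In words, many strong frequencies must be supported by a comparable total amplitude at higher frequencies. The values $n_j$ do not appear in (6), so it bypasses the non-convex search over frequency sets (Appendix B).

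### 3.3 At Low Noise, Hexagons Waste One Frequency in Three

Parallel bands cannot encode both coordinates of position, and Dorrell et al. (2023) themselves regard $\mathcal L_0$ only as a guide to intuition. We therefore turn to the full loss.

A **triad** is a set of three frequencies that sum to zero after a choice of signs. A code is **hexagonal** if each tuning curve is invariant under a $120^\circ$ rotation about some point, which may depend on the neuron. This allows any number of hexagonal modules, with any spacings, orientations, phases and harmonics. The three rotations of a vector sum to zero, so the frequencies of a hexagonal code split into disjoint triads.

**Theorem 3.** *There is a constant $C$, depending only on $l/L$, such that the following hold on the plane for all $N\ge5$ and $0<\sigma\le1/C$. Write $\lambda=\log(1/\sigma)$.*

*(a) Every code satisfies $\mathcal L\ge C^{-D}(\sigma/\lambda)^{2D}$. If its frequencies include $t$ disjoint triads, then $\mathcal L\ge C^{-D}(\sigma/\lambda)^{2(D-t)}$.*

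*(b) Some actionable code, in which each non-constant neuron is a single plane wave plus a constant, satisfies $\mathcal L\le(C\sigma\sqrt\lambda)^{2D}$.*

*(c) Every hexagonal code satisfies $\mathcal L\ge C^{-D}(\sigma/\lambda)^{4D/3}$.*

To see where the exponents come from, suppose the activity is determined by $r$ phases. It then has about $M=\sigma^{-r}$ distinguishable states. Two random positions share a state with probability about $1/M$ or more. The positions sharing a typical state cover an area of order at least $1/M$, so $\chi$ charges at least about $1/M$ for confusing them. The loss is thus at least about $M^{-2}=\sigma^{2r}$.

Plane waves supply $r=D$ phases. In a triad, the third phase is fixed by the other two, so hexagonal codes have $r\le2D/3$. Appendices C and D make this precise, with constants uniform in $N$.

## 4 Predictions

The theorems predict what a successful optimiser of these objectives must find.

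### 4.1 A 2D Module Is Never the Global Minimum of the Euclidean Loss

Any 2D lattice found by minimising $\mathcal L_0$ on a torus can be improved. This persists for the exponential loss on the torus, with $\chi=1$, once $\sigma$ is large enough in terms of $N$. Indeed, Cauchy–Schwarz gives $g_n\le\sqrt N$, so
$$\mathcal L=1+\mathcal L_0/(2\sigma^2)+O_N(\sigma^{-4})$$
uniformly over codes. The gap in Theorem 1 eventually exceeds the error term.

### 4.2 At Low Noise, More Neurons Do Not Restore Hexagons

Divide the bound in Theorem 3(c) by the bound in 3(b). This gives a threshold $\sigma_0>0$, depending only on $l/L$, such that
$$\frac{\text{loss of any hexagonal code}}{\text{loss of the band code}}\ \ge\ \sigma^{-D/2}\qquad\text{for all }\sigma\le\sigma_0,\ N\ge5.$$

Mixed populations are constrained too. By Theorem 3(a), a code that does as well as the band code has at most $3D\log(C\lambda)/(2\lambda)$ disjoint triads. The share of the frequency budget used by its hexagonal cells therefore vanishes as $\sigma\to0$.

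## 5 Discussion & Conclusions

In one dimension, our bounds support the original intuition: harmonics are a nearly optimal route to non-negativity. In two dimensions, the Euclidean loss does not select a 2D lattice, and the full loss at low noise does not select hexagons.

There are three limits to these results. First, we have not found $Q_D$ exactly. We conjecture that the frequencies $1,\dots,D$ are optimal. Second, our constants make $\sigma_0$ far smaller than the simulated noise levels, so hexagons may still be optimal for the full loss at those levels. Third, the band code of Theorem 3 uses frequencies that grow exponentially with $N$. The objective permits this, although a brain might not.

An account that selects hexagons at all noise levels therefore needs a further ingredient. Candidates include a limit on spatial frequency and a requirement of local isotropy, as studied by Chu et al. (2026).

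## A Analysis of the Euclidean Loss: Every Optimum Is a Band Code

The Fourier coefficients of a non-negative function of mean one have modulus at most one. Hence $Q_D\le2D+1$. Also $Q_0=1$, and $Q_D$ is non-decreasing in $D$.

### A.1 Slicing Saves a Frequency

**Lemma 4.** *Let $f\ge0$ be a non-zero trigonometric polynomial on $\mathbb T^m$, $m\ge2$, and let $v\in\mathbb Z^m$ be primitive. Suppose $D_0$ frequencies of $f$ are parallel to $v$, and the rest fall into $D_1$ classes, up to sign, modulo $\mathbb Zv$. Then $Q(f)\le Q_{D_0}Q_{D_1}$.*

*Proof.* After a change of variables in $GL_m(\mathbb Z)$, we may take $v$ to be the last basis vector. Write $x=(y,s)$ with $s\in\mathbb T$. Each slice $f(\cdot,s)$ is non-negative and has at most $D_1$ frequencies. Its mean $F(s)$ is a non-negative polynomial with $D_0$ frequencies. Therefore
$$\int f^2\le Q_{D_1}\int F(s)^2\,ds\le Q_{D_1}Q_{D_0}\Big(\int f\Big)^2.\qquad\square$$

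**Lemma 5.** *If $f\ge0$ has at most $D$ frequencies, not all parallel, then $Q(f)\le Q_{D-1}$.*

*Proof.* Consider the frequencies with both signs. Choose linearly independent $k,k'$ among them with the smallest possible angle. No frequency, with either sign, is a positive multiple of $k+k'$, since it would make a smaller non-zero angle with $k$.

Let $v$ be the primitive vector in the direction of $k+k'$. Then $D_0=0$. Since $k\equiv-k'$ modulo $\mathbb Zv$, we also have $D_1\le D-1$. Apply Lemma 4. $\square$

### A.2 A Spare Frequency Always Helps

**Lemma 6.** *For $D\ge1$, the supremum $Q_D$ is attained by a polynomial on the circle, and $Q_D>Q_{D-1}$.*

*Proof.* We first show that $Q_D$ is attained on some torus. Take a maximising sequence
$$f_i=1+2\operatorname{Re}\sum_{d=1}^D z_{i,d}\,e^{\mathrm i k_{i,d}\cdot x},\qquad |z_{i,d}|\le1,$$
allowing zero coefficients. Let $\Lambda_i=\{\alpha\in\mathbb Z^D:\sum_d\alpha_dk_{i,d}=0\}$. Pass to a subsequence along which $z_{i,d}\to z_d$ and the indicator of $\Lambda_i$ converges pointwise to that of a set $\Lambda$.

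Like each $\Lambda_i$, the set $\Lambda$ is a subgroup with torsion-free quotient. Identify $\mathbb Z^D/\Lambda$ with $\mathbb Z^m$, and let $k_d$ be the image of the $d$-th basis vector. Define $f=1+2\operatorname{Re}\sum_d z_de^{\mathrm ik_d\cdot x}$ on $\mathbb T^m$.

For each $j$, the moment $\int f_i^j$ is a finite sum of products of coefficients. Each product is multiplied by the indicator that a fixed integer vector lies in $\Lambda_i$. Hence $\int f_i^j\to\int f^j$. In particular, $\int f=1$ and $\int f^2=Q_D$.

It also follows that $\int f\,q(f)^2\ge0$ for every real polynomial $q$, and so for every continuous $q$. Taking $q(y)=\min(y,0)$ shows that $f\ge0$. Thus $Q_D$ is attained.

We now use induction on $D$. The example $1+\cos\theta$ gives $Q_1\ge3/2>Q_0$. Suppose $Q_D>Q_{D-1}$. By Lemma 5, a maximiser $f$ for $Q_D$ has parallel frequencies, so we may regard it as a polynomial on the circle.

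It has finitely many zeros. By Dirichlet's simultaneous approximation theorem, there is an integer $n>\deg f$ such that $\cos n\theta>0$ at all of them. For small $\varepsilon>0$, the polynomial $f+\varepsilon\cos n\theta$ is non-negative. It has the same mean as $f$, and its mean square is larger by $\varepsilon^2/2$. Hence $Q_{D+1}>Q_D$. $\square$

### A.3 Proof of Theorem 1

Every code has offset $\sum_n1/Q(g_n)\ge N/Q_D$. To attain this, take a maximiser $f$ on the circle, scaled so that $\int f^2=1$. Its translates span a space of dimension at most $2D+1\le N$. Choose $N$ translates that span this space, and evaluate them at $x_1$. The resulting code is actionable and has offset $N/Q_D$.

Now suppose a code has two non-parallel frequencies. Each neuron either omits one of them, and so has at most $D-1$ frequencies, or is covered by Lemma 5. In both cases $Q(g_n)\le Q_{D-1}$. The offset is therefore at least $N/Q_{D-1}$, which exceeds $N/Q_D$ by Lemma 6. $\square$

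## B Analysis of the Offset for Arbitrary Frequencies

By Lemma 6, it suffices to work on the circle. Take $f$ as in (6), and write
$$A_j=|z_j|\le1,\qquad B_j=1+2\sum_{i>j}A_i.$$
Thus $B_D=1$ and $B_0\le2D+1$.

### B.1 Proof of the Coefficient Inequality

We build a probability measure $\mu$, one moment at a time, to make $\int f\,d\mu$ small.

Suppose $\mu_0=1,\mu_1,\dots,\mu_{n-1}$ have been chosen, with $\mu_{-j}=\overline{\mu_j}$, and their $n\times n$ Toeplitz matrix is positive definite. Take unit vectors $u_0,\dots,u_n$ with $\langle u_a,u_b\rangle=\mu_{a-b}$ whenever $|a-b|<n$.

Project $u_0$ and $u_n$ onto the span of $u_1,\dots,u_{n-1}$. The moments already chosen determine these projections. Both residuals have the same squared length $\Pi$, the ratio of the Toeplitz determinants of orders $n$ and $n-1$. We may place the residuals so that their inner product is $\Pi\gamma$, for any complex $|\gamma|<1$. This gives the next moment:
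$$\mu_n=w+\Pi\gamma,\qquad |w|\le1-\Pi.$$
Here $w$ is the inner product of the projections, bounded by Cauchy–Schwarz. The enlarged Toeplitz matrix is positive definite, and the next value of $\Pi$ is $\Pi(1-|\gamma|^2)$. At the first step, $\Pi=1$.

Fix $t_1,\dots,t_D\in[0,1)$. When $n=n_j$, choose $\gamma$ with $|\gamma|=t_j$ and $z_j\gamma=-A_jt_j$. At every other step choose $\gamma=0$. By Herglotz's theorem, there is a probability measure with $\int e^{in\theta}d\mu=\mu_n$ for all $n$. Writing $\Pi_j=\prod_{i\le j}(1-t_i^2)$, we obtain
$$0\le\int f\,d\mu\le1+2\sum_jA_j\big(1-\Pi_{j-1}-\Pi_{j-1}t_j\big).$$
Equivalently,
$$\sum_j2A_j(1+t_j)\Pi_{j-1}\le B_0.\tag{7}$$
By continuity, (7) holds for all $t_j\in[0,1]$.

The maximum of the left side of (7) is $V_0$, where
$$V_D=0,\qquad V_{j-1}=\max_{0\le t\le1}\big[2A_j(1+t)+(1-t^2)V_j\big].$$
Put $e_j=\max_{0\le t\le1}(2A_jt-t^2V_j)\ge0$. Then $V_{j-1}=V_j+2A_j+e_j$, so
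$$V_j=B_j-1+\sum_{i>j}e_i.$$
Inequality (7) now says that $\sum_je_j\le1$. Hence $V_j\le B_j$ for every $j$. Taking $t=A_j/B_j\le1$ in the definition of $e_j$ gives $e_j\ge A_j^2/B_j$. Summing over $j$ proves (6). $\square$

### B.2 Proof of (5) and Theorem 2(a)

For $y>0$, define the non-decreasing function
$$h(y)=\max_{0<a\le1}\Big[a\Big(1-\frac1y\Big)-\frac ca\Big]=\begin{cases}-2\sqrt{c(1/y-1)},&y\le1/(1+c),\\[2pt] 1-c-1/y,&y\ge1/(1+c).\end{cases}$$
Integrate the first piece using $y=\sin^2\phi$, and the second directly. By (4),
$$\int_0^{1/(1-c)}h=\Big[-2\sqrt c\arctan\frac1{\sqrt c}-\frac{2c}{1+c}\Big]+\Big[\frac{2c}{1+c}-2\operatorname{artanh}c\Big]=-2.$$

Set $\beta=(1-c)B_0$. We use, in turn, inequality (6), the definition of $h$, and the monotonicity of $h$ together with $2A_j=B_{j-1}-B_j$:
$$\begin{aligned}\sum_jA_j^2-cD&\le\beta+\sum_j\big[A_j^2(1-\beta/B_j)-c\big]\\&\le\beta+\sum_jA_j\,h(B_j/\beta)\\&\le\beta+\frac\beta2\int_{1/\beta}^{1/(1-c)}h\;=\;-\frac\beta2\int_0^{1/\beta}h.\end{aligned}$$

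Since $1/\beta\le1/(1-c)<1/c$, the choice $a=\sqrt{cy}$ is allowed throughout the last integral. It gives $h(y)\ge-2\sqrt{c/y}$. Therefore
$$\sum_jA_j^2-cD\le2\sqrt{c\beta}=2\sqrt{c(1-c)B_0}\le\sqrt{2D+1}.$$
As $Q(f)=1+2\sum_jA_j^2$, this proves (5). Part (a) follows from Theorem 1 and $2D<N$. $\square$

### B.3 Proof of Theorem 2(b) and (c)

For (b), let $P(y)=1+2y(1-y)$ and
$$f(\theta)=\Big|\sum_{j=0}^DP(j/D)e^{ij\theta}\Big|^2.$$
By Riemann sums and the symmetry $P(y)=P(1-y)$, we have $\hat f(n)/D=W(1-|n|/D)+O(1/D)$ uniformly for $|n|\le D$, where
$$W(s)=\int_0^sP(y)P(s-y)\,dy=s+2s^2-\tfrac23s^3-\tfrac23s^4+\tfrac2{15}s^5.$$
Hence
$$\frac{Q(f)}{2D}\longrightarrow\frac{\int_0^1W^2}{W(1)^2}=\frac{57790}{168399}>\frac1{2.915}.$$
Normalise $f$ and take spanning translates as in A.3.

For (c), fix a primitive lattice vector $v$ of length $a$. Let $b$ be the distance between adjacent lattice rows parallel to $v$. A fundamental cell has area $ab$, so the radius $R$ of the disc satisfies $\pi R^2/(ab)\le(1+o(1))N$. Apply Lemma 4 with $D_0\le R/a$ and $D_1\le R/b$, and then (5). Every neuron satisfies
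$$Q(g_n)\le\frac{4c^2R^2}{ab}+O(R^{3/2}+1)\le\Big(\frac{4c^2}{\pi}+o(1)\Big)N.$$
Summing the reciprocals gives the claim. $\square$

## C Analysis of the Full Loss: The Lower Bound

**Proposition 7.** *Suppose a code on the plane has $D'$ frequencies, including $t$ disjoint triads. Put $r=D'-t$ and $\chi_0=1-e^{-L^2/2l^2}$. For $\sigma\le1/10$,*
$$\mathcal L\ge\frac{\chi_0}{64}\,e^{-16N}\Big(\frac{\sigma}{50\lambda}\Big)^{2r}.$$

This implies Theorem 3(a), because $r\le D-t$ and $N\le3D$. It implies Theorem 3(c), because a hexagonal code has $r=2D'/3\le2D/3$.

*Proof.* Let $X=\{x:\|g(x)\|^2\le2N\}$. By Markov's inequality, $X$ has probability at least $1/2$. Choose a maximal family $x_1,\dots,x_M\in X$ with
$$\|g(x_i)-g(x_j)\|^2\ge8N\sigma^2\qquad(i\ne j).$$

**There are few distinguishable states.** We claim that $M\le2H$, where $H=(50\lambda/\sigma)^r$. If $r=0$, the code is constant and $M=1$. Otherwise put $m=r\lceil\lambda/\sigma\rceil$. With $T_m$ the Chebyshev polynomial, define
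$$q(y)=T_m\Big(\frac{1+\sigma^2-2y}{1-\sigma^2}\Big)\Big/\,T_m\Big(\frac{1+\sigma^2}{1-\sigma^2}\Big).$$
The denominator is at least $\frac12\big(\frac{1+\sigma}{1-\sigma}\big)^m\ge\frac12e^{2m\sigma}$. Thus $q(0)=1$, and $|q|\le\varepsilon:=2\sigma^{2r}$ on $[\sigma^2,1]$.

Consider the real symmetric matrix
$$S_{ij}=q\big(\|g(x_i)-g(x_j)\|^2/8N\big).$$
Its diagonal entries equal one. Its other entries have modulus at most $\varepsilon$, since squared distances in $g(X)$ are at most $8N$.

To bound its rank, delete one frequency from each triad. Every frequency of $g$ is an integer combination of the remaining $r$, with coefficient vector of $\ell^1$ norm at most 2. Any polynomial of degree $2m$ in $g(x)$ therefore lies in the span of exponentials indexed by $\{\alpha\in\mathbb Z^r:\|\alpha\|_1\le4m\}$. Each column of $S$ samples such a polynomial, so
$$\operatorname{rank}S\le2^r\binom{4m+r}{r}\le\big(2e(4\lambda/\sigma+5)\big)^r\le H.$$

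For $\sigma\le1/10$, we have $H\varepsilon^2=4(50\lambda\sigma^3)^r\le1/2$. Cauchy–Schwarz on the eigenvalues of $S$ gives
$$M^2=(\operatorname{tr}S)^2\le H\operatorname{tr}(S^2)\le H(M+M^2\varepsilon^2)\le HM+M^2/2.$$
This proves the claim.

**Few states force a large loss.** By maximality, $X$ splits into measurable cells $X_1,\dots,X_M$ with $\|g(x)-g(x_i)\|^2<8N\sigma^2$ on $X_i$. For two points in one cell, the exponential factor in (2) is at least $e^{-16N}$.

Let $p_i$ be the probability of $X_i$. Since $p\le1/(2\pi L^2)$, any disc of radius $L\sqrt{p_i}$ has probability at most $p_i/2$. Hence
$$\iint_{X_i\times X_i}\chi\,p(x)p(x')\ge\frac{p_i^2}{2}\big(1-e^{-p_iL^2/2l^2}\big)\ge\frac{\chi_0}{2}p_i^3,$$
where the last step uses concavity. Finally, $\sum_ip_i\ge1/2$ implies
$$\sum_ip_i^3\ge\frac1{8M^2}\ge\frac1{32H^2}.$$
Combining these three bounds proves the proposition. $\square$

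## D Analysis of the Full Loss: A Matching Band Code

We prove Theorem 3(b). Set
$$\rho=\sigma\sqrt\lambda,\qquad R=L\sqrt{8D\lambda},\qquad K=\frac{\rho}{16R}(17\rho)^{-D/2}.$$
Take $\sigma$ small enough that $17\rho\le1/4$ and $\lambda\ge1$. Since $D\ge2$, we then have $4KR/\rho\ge1$.

**The code.** Draw $\kappa_1,\dots,\kappa_D$ independently and uniformly from $[-K,K]^2$. For each $j$, use the two neurons
$$1+\cos(2\pi\kappa_j\cdot x),\qquad 1+\sin(2\pi\kappa_j\cdot x).$$
Rescale each to have mean square one under $p$. Each scale factor is at least $1/2$. Make the remaining one or two neurons constant. The tuning curves span a translation-invariant space, so the code is actionable.

Put $u=x-x'$ and $\Delta(u)^2=\sum_j\operatorname{dist}(\kappa_j\cdot u,\mathbb Z)^2$. Then
$$\|g(x)-g(x')\|^2\ge\sum_j\sin^2(\pi\kappa_j\cdot u)\ge4\Delta(u)^2.\tag{8}$$

**Separating distant points.** Let $\Omega=\{u:1/(4K)\le\|u\|_\infty\le R\}$, which may be empty. Fix $u\in\Omega$. Each $\kappa_j\cdot u$ has an independent summand that is uniform on an interval of length at least $1/2$. Its density modulo one is therefore at most 2. The unit ball of $\mathbb R^D$ has volume at most $(2\pi e/D)^{D/2}$, so
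$$\Pr\big[\Delta(u)\le2\rho\sqrt D\big]\le\big(4\sqrt{2\pi e}\,\rho\big)^D\le(17\rho)^D.$$

Cover $[-R,R]^2$ by squares of side $\rho/(2K)$. The number needed is at most
$$\lceil4KR/\rho\rceil^2\le(8KR/\rho)^2=\tfrac14(17\rho)^{-D}.$$
Within each square, $\Delta$ varies by at most $\rho\sqrt D$. Choose one point of $\Omega$ in each square that meets $\Omega$, and take a union bound. With probability at least $3/4$,
$$\Delta(u)\ge\rho\sqrt D\qquad\text{for all }u\in\Omega.\tag{9}$$

**Separating nearby points.** The matrix with rows $\kappa_1/K$ and $\kappa_2/K$ has a fixed distribution and is almost surely invertible. Its least singular value therefore exceeds some absolute constant $s_0>0$ with probability at least $1/2$. If $\|u\|_\infty\le1/(4K)$, then $|\kappa_j\cdot u|\le1/2$. On this event, then,
$$\Delta(u)\ge s_0K\|u\|\qquad\text{whenever }\|u\|_\infty\le1/(4K).\tag{10}$$
Fix frequencies for which (9) and (10) both hold.

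**The loss.** The displacement $u$ is Gaussian with covariance $2L^2I$. We bound the contributions of three regions that cover the plane.

- The region $\|u\|_\infty>R$ has probability at most $2e^{-R^2/4L^2}=2\sigma^{2D}$.
- On $\Omega$, (8) and (9) bound the exponential factor by $e^{-2D\rho^2/\sigma^2}=\sigma^{2D}$.
- On $\|u\|_\infty\le1/(4K)$, we use (8), (10) and $\chi\le\|u\|^2/(2l^2)$. The contribution is at most
$$\frac1{8\pi L^2l^2}\int_{\mathbb R^2}\|u\|^2e^{-2s_0^2K^2\|u\|^2/\sigma^2}du=\frac{(\sigma/K)^4}{32s_0^4L^2l^2}.$$

Since $\sigma/K=16L\sqrt{8D}\,(17\rho)^{D/2}$, there is an absolute constant $C_0$ such that
$$\mathcal L\le3\sigma^{2D}+C_0D^2(L/l)^2(17\rho)^{2D}.$$
This is at most $(C\sigma\sqrt\lambda)^{2D}$ for a constant $C$ depending only on $l/L$. $\square$
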